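# When Can a Second Survey Safely Improve Regression Inference? Sharp Asymptotic Thresholds under Two-Stage Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating a small survey to a larger survey of the same population can greatly reduce the standard error of a regression coefficient. We determine how much of this gain remains if the integrated inference must be asymptotically valid whenever the usual conditions justify the two separate analyses. We treat variables with finitely many values and stratified two-stage designs with replacement, drawn from separate, unobserved frames. Gains are evaluated at well-mixed populations, where differences between primary sampling units (PSUs) are at most of the order of within-PSU sampling error. The answer depends on $\kappa=\lim n/m^2$, where the internal survey samples $n$ individuals in $m$ PSUs. If $\kappa=0$, a Wald interval that is never longer than the internal interval attains the classical efficiency bound. If $0<\kappa<\infty$, no Wald inference valid at all levels has a smaller standard error than the internal analysis. Nevertheless, a new half-sample confidence limit has asymptotically exact coverage, never loses asymptotic power, and gains power when the auxiliary estimates are correlated with the coefficient estimate. If $\kappa=\infty$, no valid one-sided limit gains power, however large the external survey. We also obtain the exact one-sided power envelope for every $\kappa$.

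## 1 Introduction

Health surveys often measure an expensive covariate in a small internal sample, while a larger external survey records the outcome, the other covariates and a proxy. Two probability surveys of one population appear to be the most favorable setting for data integration, because neither has selection bias. One would hope to combine them without assuming more than is needed to analyze each alone, and without ever doing worse than the internal analysis.

Calibration is the standard design-based tool for this purpose (Deville and Särndal, 1992; Lumley et al., 2011), and variance-minimizing coefficients are well known (Montanari, 1987; Hidiroglou, 2001). Lu and Wang (2026) develop calibration for regression with two independent complex surveys. They report large gains, observe that losses can occur, and leave the prevention of such losses to future work. Efficiency bounds have recently been obtained for data integration under Poisson sampling (Morikawa and Kim, 2026), and for non-informative complex designs under an independent superpopulation (Chiba and Morikawa, 2026).

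However, normal inference for a calibrated estimator needs a central limit theorem for the auxiliary variables *across the internal PSUs*. Neither separate analysis requires this. The internal frame may contain rare PSUs that are typical for the regression but unusual in their auxiliary variables. Missing them does not affect the internal estimate, but it creates a discrepancy between the surveys that calibration transfers to the coefficient. This discrepancy has order $1/m$, and the standard error can have order $n^{-1/2}$. In the application of Lu and Wang to the National Health and Nutrition Examination Survey (NHANES), $n=1{,}543$ and a two-year cycle has about 30 PSUs, so $n/m^2\approx1.7$.

Large clusters are known to threaten the analysis of a single sample. For equal cluster sizes, $n=o(m^2)$ is the cluster-size restriction of Hansen and Lee (2019). Chiang et al. (2023) and Kojevnikov and Song (2023) describe failures of cluster-robust inference with large clusters. We instead assume that both single-sample analyses work, and ask what can be gained by combining them. Our bound borrows the idea of unsampled mass from Bahadur and Savage (1956) and from audit sampling (Fienberg et al., 1977). Its balance between variance and worst-case bias is related to that of Armstrong and Kolesár (2021), although here both surveys are unbiased.

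In this paper, we find two distinct thresholds. In the setting of Section 2, valid Wald inference can gain at well-mixed populations if and only if $n=o(m^2)$. The internal confidence limit can be improved at those populations, with no loss at any other regular population, if and only if $n=O(m^2)$. The impossibility results allow arbitrary use of the external microdata. The procedures need only a weighted table from the external survey and its estimated covariance matrix.

Section 2 gives the design and assumptions. Section 3 presents the power envelope. Sections 4 and 5 establish the two thresholds. Section 6 evaluates an example, and Section 7 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Model and Notation

Each individual in a finite population (FP) has a record $(V,X_2)$ in a fixed finite set $\mathcal O$. Here $X_2$ is expensive, and $V=(Y,X_1,Z)$ contains the outcome, the inexpensive covariates and any proxies. The target $\beta_{FP}$ is one coefficient of a working regression model fitted to the whole FP. The model need not be correct. Let $\vartheta_{FP}$ be the FP mean of the vector $\phi$ of indicators of all but one value of $V$.

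The *internal sample* $s_1$ observes $(V,X_2)$. An individual with record $o$ has a known positive rational relative weight $w(o)$ and size $1/w(o)$. The frame divides the FP into strata and PSUs, and stratum $h$ has total size proportional to $m_h\ge2$. We draw $m_h$ PSUs from stratum $h$, and then $k$ individuals for each draw. Both stages use probability proportional to size with replacement. Write $m=\sum m_h$ and $n=mk$.

The *external sample* $s_2$ observes $V$. It is drawn independently by a design of the same type, with its own frame and with weights depending on $V$. Its quantities carry primes. The data contain the records and their stratum and draw labels, but no other frame information. We fix a sequence of designs with
$$
m,m'\to\infty,\qquad n/n'=O(1),\qquad \kappa_m=n/m^2\to\kappa\in[0,\infty].
$$

The *composition* of a PSU is the distribution of a record drawn from it. Let $M_j$ be the empirical distribution of the $k$ records in draw $j$, viewed as a vector. Put $P_j=EM_j$, $\widehat P=m^{-1}\sum M_j$ and $P=E\widehat P$. The FP distribution is proportional to $w(o)P(o)$. Hence
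$$
\beta_{FP}=\beta(P),\qquad \vartheta_{FP}=\vartheta(P)=P(w\phi)/P(w),
$$
where $P(f)=\sum_oP(o)f(o)$. We assume that $\beta(\cdot)$ is twice continuously differentiable at strictly positive distributions. This covers full-rank linear regression. It also covers full-rank logistic regression when both outcomes are possible for each covariate pattern.

Let the row vector $a$ and the matrix $A$ be the derivatives of $\beta$ and $\vartheta$ at $P$, centered so that $aP=0$ and $AP=0$. Evaluating at $\widehat P$ gives $\widehat a$, $\widehat A$ and the usual weighted estimators $\widehat\beta$, $\widehat\vartheta$. The standard estimator of $n\operatorname{Var}(\widehat P)$ is
$$
\widehat\Gamma=\kappa_m\sum_h\frac{m_h}{m_h-1}\sum_{j\in h}(M_j-\overline M_h)(M_j-\overline M_h)^\top .
$$
The external summary consists of $\widehat\vartheta'$ and $\widehat\Omega$, which is $n$ times its Taylor linearization variance estimate. Define
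$$
\widehat v=\widehat a\widehat\Gamma\widehat a^\top,\quad
\widehat s=\sqrt{\widehat v/n},\quad
\widehat\rho=\widehat A\widehat\Gamma\widehat a^\top/\sqrt{\widehat v},\quad
\widehat S=\widehat A\widehat\Gamma\widehat A^\top+\widehat\Omega,\quad
D=\sqrt n(\widehat\vartheta-\widehat\vartheta').
$$
Also put $v=n\operatorname{Var}(a\widehat P)$, $s=\sqrt{v/n}$ and $W=(\widehat\beta-\beta_{FP})/s$. All probabilities refer to the sampling designs.

A sequence of FPs, together with their frames, is **regular** if the following conditions hold.

**(A.1)** The entries of $P$ are bounded away from zero.

**(A.2)** The internal analysis is justified. That is, $v>0$, and the variables $\xi_j=\sqrt{\kappa_m/v}\,a(M_j-P_j)$ satisfy the Lindeberg condition $\sum E[\xi_j^2;|\xi_j|>\eta]\to0$ for every $\eta>0$. Moreover, $W=\sum\xi_j+o_p(1)$ and $(\widehat a-a)\widehat\Gamma(\widehat a-a)^\top=o_p(v)$.

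**(A.3)** The external analysis is justified. That is, for some positive definite $\Omega_m$, we have $\sqrt n\,\Omega_m^{-1/2}(\widehat\vartheta'-\vartheta_{FP})\overset d\to N(0,I)$ and $\Omega_m^{-1/2}\widehat\Omega\Omega_m^{-1/2}\overset p\to I$.

Samples with an empty cell or with $\widehat v=0$ then have vanishing probability, and procedures may be defined arbitrarily on them.

Fix $0<\alpha<1/2$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A lower confidence limit $L$ is **valid** if $\limsup\Pr(L>\beta_{FP})\le\alpha$ along every regular sequence. Its **power at distance $\mu$** is $\Pr(L>\beta_{FP}-\mu s)$. The internal limit $\widehat\beta-z_\alpha\widehat s$ is valid, with limiting power $\Phi(\mu-z_\alpha)$. Upper limits are treated by changing signs, so the results apply to each end of an equal-tailed interval.

We evaluate gains at populations with bounded design effects. A sequence is **well mixed** if the following hold for some constant $K_0$.

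**(B.1)** Every internal PSU composition is within $K_0/\sqrt k$ of $P$, and every external one is within $K_0/\sqrt{k'}$ of $P'$. All their entries are at least $1/K_0$.

**(B.2)** $P\to p$, $n\operatorname{Var}(\widehat P)\to\Gamma$ and $n\operatorname{Var}(\widehat P')\to\Gamma'$.

**(B.3)** At $p$, the influence function $a/w$ is not a function of $V$ alone.

Such a sequence is regular by Lemma S2. Along it,
$$
\begin{pmatrix}W\\D\end{pmatrix}\overset d\to N(0,\Sigma),\qquad
\Sigma=\begin{pmatrix}1&\rho^\top\\ \rho&S\end{pmatrix},
$$
with $\Sigma$ positive definite. The augmented estimator $\widehat\beta-\widehat s\,\theta^\top D$ has relative variance
$$
\sigma^2(\theta)=1-2\theta^\top\rho+\theta^\top S\theta .
$$
Its minimum, at $\theta_*=S^{-1}\rho$, is the classical efficiency bound.

## 3 The Power Envelope with Microdata of $s_2$

Fix a well-mixed sequence and evaluate $a$ and $A$ at $p$. Define
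$$
B=\{A(Q-p):Q\text{ is a distribution on }\mathcal O,\ a(Q-p)=0\},\qquad
r(\theta)=\max_{b\in B}\theta^\top b .
$$
The linear program $r(\theta)$ measures how unusual a PSU can be in its auxiliary variables while remaining typical for the coefficient. The constraint holds, for example, in any PSU that obeys the outcome model with the population coefficients. By (B.3), the map $(a,A)$ is onto when restricted to vectors summing to zero. Thus $B$ contains a neighborhood of zero.

For $t\ge0$, put
$$
g_\alpha(t)=\sup_{0\le\delta<\log(1/\alpha)}\{\delta t-\Phi^{-1}(\alpha e^\delta)\}.
$$
Here $\delta$ represents the expected number of rare PSUs in the sample, and $e^{-\delta}$ is the chance of drawing none.

**Theorem 3.1 (Exact power envelope).** *At a well-mixed sequence, the limiting superior power of any valid limit at distance $\mu>0$ is at most*
$$
\Pi_\kappa(\mu)=
\begin{cases}
\displaystyle\Phi\left(\max_\theta\left\{\frac{\mu}{\sigma(\theta)}-g_\alpha\!\left(\frac{\sqrt\kappa\,r(\theta)}{\sigma(\theta)}\right)\right\}\right),&\kappa<\infty,\\[3mm]
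\Phi(\mu-z_\alpha),&\kappa=\infty .
\end{cases}
\tag{1}
$$
*The bound allows use of the microdata of both surveys. For each well-mixed sequence and each $\mu$, it is attained by a valid limit that uses only the summary from $s_2$. That limit may depend on the sequence and on $\mu$.*

**Corollary 3.2 (Cost of validity).** *The following hold at a well-mixed sequence.*

*(a) For $\kappa<\infty$, the envelope equals the classical power $\Phi\{\mu/\sigma(\theta_*)-z_\alpha\}$ if and only if*
$$
\sqrt\kappa\,r(\theta_*)/\sigma(\theta_*)\le\alpha/\Phi'(z_\alpha).
$$

*(b) Let $0<\kappa<\infty$ and $\delta=\mu\kappa^{-1/2}\min\{t\ge0:\rho\in tB\}$. If $\alpha e^\delta<1$, then*
$$
\Pi_\kappa(\mu)\le\Phi\{\mu+\Phi^{-1}(\alpha e^\delta)\}.
$$

*(c) Suppose that $L=\widehat\beta-s\{\theta^\top D+z_\alpha\sigma(\theta)+o_p(1)\}$ along this sequence. If $\kappa<\infty$, its worst limiting noncoverage over regular sequences is at least*
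$$
\sup_{\delta\ge0}e^{-\delta}\,\Phi\{\delta\sqrt\kappa\,r(\theta)/\sigma(\theta)-z_\alpha\}.
\tag{2}
$$
*If $\kappa=\infty$ and $\theta\ne0$, the supremum of its limiting noncoverage is one.*

*Remark.* With a fixed prediction model, surrogate regression coefficients are smooth functions of $\vartheta$. The expansions in Theorem 3.1 and Lemma 4.1 of Lu and Wang (2026), with consistent standard errors, therefore have the form in (c). When $\kappa=\infty$, Theorem 3.1 shows that no other weights, prediction model or variance estimator can restore validity while retaining a gain at a well-mixed sequence.

## 4 Wald Inference with Summary Data of $s_2$

When $\kappa=0$, the full gain is available. We use ridge regression, a familiar survey device (Bardsley and Chambers, 1984), with a penalty that dominates the contribution of any one PSU.

**Algorithm 1: Wald inference when $n=o(m^2)$**

a. **Input:** $s_1$, the summary $(\widehat\vartheta',\widehat\Omega)$, and a constant $0<\epsilon<1$.

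b. Compute $\widetilde\theta=(\widehat S+\sqrt{\kappa_m}I)^{-1}\widehat\rho$ and $\widehat\theta=\min\{1,(1-\epsilon)/(\widehat\rho^\top\widetilde\theta)\}\widetilde\theta$.

c. Report $\widetilde\beta=\widehat\beta-\widehat s\,\widehat\theta^\top D$ with standard error $\widetilde s=\widehat s(1-2\widehat\theta^\top\widehat\rho+\widehat\theta^\top\widehat S\widehat\theta)^{1/2}$.

**Theorem 4.1 (Threshold for Wald inference).**

*(a) Suppose that $\kappa=0$. Algorithm 1 always gives $\widetilde s\le\widehat s$, and $(\widetilde\beta-\beta_{FP})/\widetilde s\overset d\to N(0,1)$ along every regular sequence. At every well-mixed sequence with $\sigma^2(\theta_*)>\epsilon$, we have $\widetilde s/s\overset p\to\sigma(\theta_*)$.*

*(b) Suppose that $\kappa>0$. Let $(\check\beta,\check s)$ be any statistics such that $\check\beta-z_\alpha\check s$ is valid for every $\alpha\in(0,1/2)$. If $(\check\beta-\beta_{FP})/\check s\overset d\to N(0,1)$ and $\check s/s\overset p\to\sigma_0>0$ at a well-mixed sequence, then $\sigma_0\ge1$.*

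Part (b) does not require the estimator to be linear or to be a calibration estimator.

## 5 Half-Sample Adjustment with Summary Data of $s_2$

Theorem 4.1 might suggest that the internal analysis cannot be uniformly improved once $\kappa>0$. Indeed, the limit that attains (1) gives up all power when it sees an unusual PSU. We now show that uniform improvement is possible for every finite $\kappa$, even with two PSUs per stratum.

The idea is to adjust the significance level by a bounded statistic whose mean is zero, whatever the distribution of the auxiliary variables across PSUs. We multiply the discrepancy in one half-sample by a positive function of a disjoint half-sample. Independence makes the mean zero, and averaging over splits makes the product bounded. Half-samples go back to McCarthy (1969). Adding and subtracting Gaussian noise, as in Rasines and Young (2023), splits the external summary in the same way.

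**Algorithm 2: Half-sample confidence limit when $n=O(m^2)$**

a. **Input:** $s_1$, the summary $(\widehat\vartheta',\widehat\Omega)$, a small $\epsilon>0$, and a constant $K\ge\max\{1,\,2\sup_m\sqrt{\kappa_m}\,\max w/\min w\}$.

b. Set $\widehat\theta=\widehat\rho/(1+|\widehat\rho|^2)$ and $\widehat c=\widehat\theta^\top\widehat\rho/K$. For draw $j$ in stratum $h$, set
$$
\widehat f_j=\sqrt{\kappa_m}\,\widehat AM_j/K,\qquad
\widehat u_j=\widehat\theta^\top\widehat f_j-\widehat c\sqrt{\kappa_m/\widehat v}\;\widehat a(M_j-\overline M_h).
$$

c. Divide the draws in each stratum into fixed blocks $I$ of size two or three. Independently in each block, choose a uniformly random ordered pair $(J_1,J_2)$ of distinct draws. Also generate $G^*\sim N(0,\widehat\Omega/K^2)$. For $i=1,2$, put
$$
R_i=\sum_I\Big(|I|\widehat u_{J_i}-\sum_{j\in I}\widehat u_j\Big)+(-1)^i\widehat\theta^\top G^*,\qquad
T_1=\sum_I|\widehat f_{J_1}|^2+\operatorname{tr}\widehat\Omega/K^2 .
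$$

d. With $E_*$ denoting expectation over step c, define
$$
F(u)=E_*\left[\frac{(u+R_2)e^{-T_1}}{1+(u+R_1)^2}\right].
$$

e. Report $L_{\rm hs}=\widehat\beta-\widehat s\,x$, where $x$ solves
$$
1-\Phi(x)=\alpha-\epsilon\widehat c\,F(\widehat\theta^\top D/K-\widehat c\,x).
\tag{3}
$$

**Theorem 5.1 (Threshold for uniform improvement).** *Suppose that $\kappa<\infty$. There is an $\epsilon_0>0$, depending only on $\alpha$, such that for $0<\epsilon\le\epsilon_0$ equation (3) has a unique solution and the following hold.*

*(a) Along every regular sequence, $\Pr(L_{\rm hs}>\beta_{FP})\to\alpha$.*

*(b) Along every regular sequence and for every $\mu>0$,*
$$
\liminf\Pr(L_{\rm hs}>\beta_{FP}-\mu s)\ge\Phi(\mu-z_\alpha).
$$

*(c) The inequality is strict at every well-mixed sequence with $\rho\ne0$.*

*If $\kappa=\infty$, no valid limit achieves the strict inequality at any well-mixed sequence.*

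*Remark.* Parts (a) and (b) allow arbitrary differences between strata. The discrepancy $D$ need not be asymptotically normal, and its variance need not be consistently estimable.

## 6 Numerical Illustration

Let $Y$, $X_2$ and $Z$ each take the values $\pm1$ with equal probabilities. Suppose that $\operatorname{Corr}(X_2,Z)=0.8$ and that $Y$ is independent of $(X_2,Z)$. The target is the log odds ratio between $Y$ and $X_2$. Take equal weights, identical PSUs and $n/n'\to0$.

The standardized influence function is $X_2Y$, and the only useful auxiliary variable is $ZY$. Thus $\sigma^2(\theta)=1-1.6\theta+\theta^2$ and $r(\theta)=|\theta|$. In the least favorable PSU, $Z$ always agrees with $Y$, while $X_2$ remains independent of $Y$.

**Table 1.** Numerical evaluation of (1) and (2) for $\alpha=0.025$. The relative margin is the distance at which the envelope equals one half, divided by the internal value $z_\alpha$.

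| $\kappa$ | 0.1 | 0.5 | 1 | 2 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Best valid relative margin | 0.60 | 0.69 | 0.75 | 0.81 | 0.90 | 1.00 |
| Lower bound on worst noncoverage of the classically efficient Wald limit (%) | 2.5 | 6.6 | 11.5 | 18.8 | 41.8 | 100 |

Classical theory gives a relative margin of 0.60 throughout. A valid limit can attain that value only up to $\kappa\approx0.103$. At $\kappa=2$, about half of the classical reduction is unavailable. These are asymptotic values for this example and do not estimate the coverage of any NHANES analysis.

## 7 Discussion

A common target population does not by itself make the gain from survey integration available for inference. If only the separate analyses are assumed to be justified, the number of internal PSUs limits the gain at well-mixed populations. Enlarging the external survey does not move either threshold.

The results have several limitations. First, they are asymptotic, the table of records is fixed, and sampling is with replacement with a common number of individuals per draw. Second, the impossibility results use the freedom of the two frames to differ. Frame-level auxiliary data, a known common frame, or a justified bound on differences between PSUs could exclude the populations we construct. Third, the envelope concerns one-sided limits at well-mixed sequences, and it does not rule out gains at strongly clustered populations. Finally, the gain proved for Algorithm 2 can be small. The largest gain compatible with Theorem 5.1(b) when $0<\kappa<\infty$ remains open.

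---

# Supplementary Materials

## S1 Preliminary Lemmas

**Lemma S1.** *Let $(\xi_j,y_j)$ be independent and centered, with $\xi_j$ scalar and $\sum E(\xi_j^2+|y_j|^2)$ bounded. Suppose that the $\xi_j$ satisfy the Lindeberg condition.*

*(a) If the pairs are identically distributed within strata, then*
$$
\sum_h\frac{m_h}{m_h-1}\sum_{j\in h}(\xi_j-\bar\xi_h)(y_j-\bar y_h)-\sum_jE\xi_jy_j\overset p\to0 .
$$

*(b) If $\sum E\xi_j^2\to1$ and $\sum E\xi_jy_j\to0$, then every joint limit of $(\sum\xi_j,\sum y_j)$ has independent components, the first being standard normal.*

*Proof.* (a) The estimator equals
$$
\sum_j\xi_jy_j-\sum_h(m_h-1)^{-1}\sum_{j\ne l\in h}\xi_jy_l .
$$
The second term has second moment at most $2\max_jE\xi_j^2\sum_jE|y_j|^2\to0$. In the first term, the part with $|\xi_j|\le\eta$ has variance at most $\eta^2\sum E|y_j|^2$. The remaining part tends to zero in $L^1$ by Cauchy–Schwarz.

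(b) Fix $t$ and put $\omega_j=x\xi_j+t^\top y_j$. Let $\chi(x)=E\exp(i\sum\omega_j)$, and let $\chi_j$ omit term $j$. Then
$$
\chi'(x)=i\sum_jE[\xi_j(e^{i\omega_j}-1)]\chi_j(x).
$$
Since $|\chi_j-\chi|\le E\omega_j^2$ and $\max E|\xi_j|\to0$, replacing $\chi_j$ by $\chi$ costs $o(1)$. Next use $|e^{i\omega}-1-i\omega|\le\min(\omega^2,2|\omega|)$ and split at $|\xi_j|=\eta$. This gives $\chi'=-x\chi+o(1)$ locally uniformly in $x$. Hence $\chi(x)=e^{-x^2/2}\chi(0)+o(1)$. ∎

In particular, (A.2) implies $\widehat v/v\overset p\to1$.

**Lemma S2.** *Suppose that $P\to p$, that (B.3) holds, and that the external frame satisfies (B.1). Suppose that all internal compositions $Q$ have entries bounded away from zero and satisfy $a(Q-P)=O(k^{-1/2})$ uniformly. If $E|\widehat P-P|^2=o(n^{-1/2})$, the sequence is regular.*

*Proof.* The variables $\sqrt k\,a(M_j-P_j)$ have bounded fourth moments. Within-PSU multinomial sampling bounds their variances away from zero. Thus $v\asymp1$, and Lyapunov's condition holds. The linearization remainder is $O_p(|\widehat P-P|^2)=o_p(n^{-1/2})$. Also,
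$$
(\widehat a-a)\widehat\Gamma(\widehat a-a)^\top=O_p\{n(E|\widehat P-P|^2)^2\}=o_p(1).
$$
The same moment bounds hold for $\sqrt{k'}(M_j'-P_j')$ in every direction summing to zero. The central limit theorem, the delta method and Lemma S1(a) then give (A.3). ∎

For a well-mixed sequence, these moment bounds also hold for $\sqrt k(M_j-P_j)$. Hence $\widehat\Gamma\overset p\to\Gamma$, $\widehat\Omega\overset p\to\Omega=A'\Gamma'A'^\top$, and $(W,D)$ is asymptotically normal. The matrix $\Gamma$ is positive definite on vectors summing to zero, so $\Sigma$ is positive definite by (B.3).

We will also use two exact identities. With $\zeta=P(w)/\widehat P(w)\overset p\to1$,
$$
\widehat\vartheta-\vartheta_{FP}=\zeta A\widehat P,\qquad
\widehat A=\zeta\{A-(\widehat\vartheta-\vartheta_{FP})w^\top/P(w)\}.
\tag{S1}
$$

## S2 Construction of Populations with Rare PSUs

**Lemma S3.** *Fix a well-mixed sequence, a real number $\mu$, and a strictly positive distribution $Q$ with $a(Q-p)=0$. Put $b=A(Q-p)$. Let $\delta_m\ge0$ satisfy $\delta_m\to\delta<\infty$ and $\sqrt{\kappa_m}\delta_m\to\gamma<\infty$.*

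*There is a regular sequence with coefficient $\beta_{FP}-\{\mu+o(1)\}s$ whose data law satisfies $\Pr_{\rm new}\ge e^{-\delta}\Pr_\ell-o(1)$ uniformly over events. Here $\Pr_\ell$ is a data law such that, under the original sequence,*
$$
\log\frac{d\Pr_\ell}{d\Pr}=\ell^\top\binom WD-\tfrac12\ell^\top\Sigma\ell+o_p(1),\qquad
\ell=\binom{\ell_0}{\ell_1}=-\Sigma^{-1}\binom{\mu}{\gamma b}.
\tag{S2}
$$

*Proof.* **Step 1: tilt both surveys.** Using the limiting values of $a$, $A$, $A'$ and $v$, put
$$
\psi=\ell_0a^\top/\sqrt v+A^\top\ell_1,\qquad \psi'=-A'^\top\ell_1 .
$$
Let $\Pr_\ell$ have density proportional to $\exp\{\sqrt n(\psi^\top\widehat P+\psi'^\top\widehat P')\}$.

This is again a two-stage sampling law. To see this, replace each internal composition $Q_0$ by one proportional to $Q_0(o)e^{\psi(o)/\sqrt n}$. Multiply its selection probability by $\{Q_0(e^{\psi/\sqrt n})\}^k$, and renormalize within its stratum. Treat the external survey in the same way, with exponent $\sqrt n\psi'/n'$. Compositions change by $O(n^{-1/2})$ and $O(n'^{-1/2})$, respectively.

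By (B.1) and Hoeffding's inequality, $\sqrt k(M_j-P_j)$ and $\sqrt{k'}(M_j'-P_j')$ are uniformly sub-Gaussian. Expanding their cumulant generating functions gives (S2). It also shows that the means of $\sqrt n\widehat P$ and $\sqrt n\widehat P'$ move by $\Gamma\psi+o(1)$ and $\Gamma'\psi'+o(1)$. Since $\Sigma\ell=-(\mu,\gamma b^\top)^\top$, the coefficient moves by $-\{\mu+o(1)\}s$. The internal value of $\vartheta$ minus the external value becomes $-\{\gamma b+o(1)\}/\sqrt n$.

**Step 2: insert rare PSUs.** Choose $Q_m\to Q$ with $a(Q_m-P)=0$ exactly, where $a$ is now evaluated at the original $P$. Add to every internal stratum a PSU with composition $Q_m$ and selection probability $\delta_m/m$. Scale down the other probabilities proportionally.

The internal mean moves by $\{\gamma(Q-p)+o(1)\}/\sqrt n$. The coefficient therefore changes by only $o(n^{-1/2})$, and the two values of $\vartheta$ now differ by $o(n^{-1/2})$. With probability $(1-\delta_m/m)^m\to e^{-\delta}$, no added PSU is drawn. Given this event, the data law is $\Pr_\ell$.

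**Step 3: realize both laws in one FP.** Round all probabilities to rational numbers, so finely that the data law changes by $o(1)$ in total variation and every probability changes by $o(1/n)$, as do both means. Multiply each entry of the internal mean by the ratio of the external to the internal population share of its $V$-cell, and renormalize. The change is a rational vector $e=o(n^{-1/2})$ summing to zero.

Add $e$ to every internal composition. The two values of $\vartheta$ now agree exactly. Given the selected PSUs, the squared Hellinger distance between the old and new laws of the $n$ records is $O(n|e|^2)=o(1)$.

For a PSU in stratum $h$ with selection probability $\pi$ and composition $Q_0$, create $N_0m_h\pi Q_0(o)w(o)$ individuals with record $o$. Do the same for the external frame, using a multiplier $N_0'$. Choose the multipliers so that all counts are integers and the two totals agree. The counts in each $V$-cell then agree. Matching individuals within these cells gives one FP with both required frames.

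**Step 4: verify regularity.** The final mean and gradient differ from the original ones by $O(n^{-1/2})$. Hence every final composition, including the added one, satisfies the condition on $a(Q-P)$ in Lemma S2. Furthermore,
$$
E|\widehat P-P|^2=O(1/n+\delta_m/m^2)=o(n^{-1/2}),
$$
because $\delta_m/m=O(n^{-1/2})$. Lemma S2 applies. ∎

## S3 Proofs of Theorem 3.1 and Corollary 3.2

### S3.1 The upper bound

Let $L$ be valid and put $\mathcal R=\{L>\beta_{FP}-\mu s\}$. Apply Lemma S3 with a shift slightly larger than $\mu$. For the new FP, $\mathcal R$ eventually implies noncoverage. Thus $\limsup\Pr_\ell(\mathcal R)\le\alpha e^\delta$.

If a log likelihood ratio converges to $N(-d^2/2,d^2)$, the Neyman–Pearson lemma bounds the limiting power at level $\alpha_0$ by $\Phi\{d+\Phi^{-1}(\alpha_0)\}$ (van der Vaart, 1998, Chapter 15). Let the shift decrease to $\mu$, and approximate a general $Q$ by $(1-\eta)Q+\eta p$. We obtain
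$$
\limsup\Pr(\mathcal R)\le
\Phi\left\{\left|\Sigma^{-1/2}\binom\mu y\right|+\Phi^{-1}(\alpha e^\delta)\right\}.
\tag{S3}
$$
For $\kappa<\infty$, this holds whenever $0\le\delta<\log(1/\alpha)$ and $y\in\sqrt\kappa\,\delta B$.

For $\kappa=\infty$, take $\delta_m=\gamma/\sqrt{\kappa_m}$. Then (S3) holds with $\delta=0$ and any $y$. The choice $y=\mu\rho$ makes the norm equal to $\mu$, proving that case.

For finite $\kappa$, the norm in (S3) is the maximum of $c\mu-\theta^\top y$ over the ellipsoid $c^2-2c\theta^\top\rho+\theta^\top S\theta\le1$. The permitted pairs $(\delta,y)$ form a convex set. The function $\delta\mapsto\Phi^{-1}(\alpha e^\delta)$ is convex because $\log\Phi$ is increasing and concave.

Sion's (1958) theorem permits exchanging the infimum and supremum of a continuous convex–concave function on two convex sets, one of which is compact. The infimum of the argument of $\Phi$ in (S3) is therefore
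$$
\max_{(c,\theta)}\{c\mu-g_\alpha(\sqrt\kappa\,r(\theta))\}.
$$
Since $g_\alpha\ge g_\alpha(0)=z_\alpha$, comparison with $(1,0)$ shows that a maximizer has $c>0$. It lies on the boundary, since otherwise $c$ could be increased. Writing it as $(1,\theta)/\sigma(\theta)$ gives (1).

### S3.2 Attainment

For $\kappa=\infty$ use the internal limit, and for $\kappa=0$ use Theorem 4.1(a). Suppose that $0<\kappa<\infty$. Let $\theta$ maximize (1), and put $t=\sqrt\kappa\,r(\theta)/\sigma(\theta)$. Since $k\asymp m$, Hoeffding's inequality allows us to choose $\eta_m\to0$ so slowly that
$$
\mathcal E=\{\max_j|M_j-p|\le\eta_m\},\qquad
\mathcal S=\mathcal E\cap\{|\widehat\Gamma-\Gamma|+|\widehat\Omega-\Omega|\le\eta_m\}
$$
have probability tending to one at the given sequence. Set
$$
L=\widehat\beta-\widehat s\{\theta^\top D+\sigma(\theta)g_\alpha(t)\}
$$
on $\mathcal S$, and $L=-\infty$ otherwise. Its limiting power is (1).

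To prove validity, take any regular sequence. It suffices to consider subsequences on which $\Pr(\mathcal S)$ is bounded away from zero. On these, consistency of the estimators forces $P\to p$, $v=O(1)$ and $\Omega_m\to\Omega$.

Let $\mathcal C_j=\{|M_j-p|>\eta_m\}$ and $\epsilon_j=\Pr(\mathcal C_j)$. Since $\Pr(\mathcal E)=\prod(1-\epsilon_j)$, the $\epsilon_j$ are bounded away from one. Along a further subsequence, $\sum\epsilon_j\to\delta<\infty$ and $\limsup\Pr(\mathcal E)\le e^{-\delta}$.

Write $P_j^\circ=E(M_j\mid\mathcal C_j^c)$. By compactness, we may assume that
$$
\sum_j(P_j-P_j^\circ)=\sum_j\epsilon_j\{E(M_j\mid\mathcal C_j)-P_j^\circ\}\to\delta(Q-p)
$$
for a distribution $Q$, taking $Q=p$ if $\delta=0$. Moreover,
$$
a(P_j-P_j^\circ)=\sqrt{v/\kappa_m}\;E[\xi_j;\mathcal C_j]/(1-\epsilon_j).
$$
For every $\eta>0$, the Lindeberg condition gives $\sum E[|\xi_j|;\mathcal C_j]\le\eta\sum\epsilon_j+o(1)$. Thus $a(Q-p)=0$ in the limit, and $b=A(Q-p)\in B$.

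Given $\mathcal E$, the vectors $\sqrt{\kappa_m}(M_j-P_j^\circ)$ are independent, centered and uniformly $o(1)$. Their total covariance must converge to $\Gamma$. Otherwise, Lemma S1(a) would give $\Pr(\mathcal S\mid\mathcal E)\to0$ along a subsequence. If the trace diverges, apply that lemma after dividing by its square root.

It follows that, conditionally on $\mathcal E$,
$$
\sqrt n(\widehat P-P)\overset d\to N\{-\sqrt\kappa\,\delta(Q-p),\Gamma\}.
$$
By the delta method and independence of the surveys, $(\widehat\beta-\beta_{FP})/\widehat s-\theta^\top D$ is conditionally asymptotically normal. Its variance is $\sigma^2(\theta)$, and its mean is $\sqrt\kappa\,\delta\theta^\top b\le\delta t\sigma(\theta)$. The limiting noncoverage is therefore at most $e^{-\delta}\Phi\{\delta t-g_\alpha(t)\}\le\alpha$. ∎

### S3.3 The corollary

The convex function $\Phi^{-1}(\alpha e^\delta)$ has derivative $\alpha/\Phi'(z_\alpha)$ at zero. Hence $g_\alpha(t)=z_\alpha$ exactly when $t\le\alpha/\Phi'(z_\alpha)$. Since $\theta_*$ uniquely minimizes $\sigma$, this proves (a). Part (b) is (S3) with $y=\mu\rho$.

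For (c), use Lemma S3 with $\mu=0$. By (S2) and Le Cam's third lemma (van der Vaart, 1998, Chapter 6), $\Pr_\ell$ is contiguous to the original law. Under it, $(W,D)$ is asymptotically normal with mean $(0,-\gamma b)$ and covariance $\Sigma$. The new FP thus has limiting noncoverage at least $e^{-\delta}\Phi\{\gamma\theta^\top b/\sigma(\theta)-z_\alpha\}$. Optimizing gives (2). When $\kappa=\infty$, take $\delta=0$ and let $\gamma\to\infty$. ∎

## S4 Proof of Theorem 4.1

(a) The definition of $\widehat\theta$ gives $0\le\widehat\theta^\top\widehat S\widehat\theta\le\widehat\theta^\top\widehat\rho$. Thus $\widetilde s\le\widehat s$.

Along a regular sequence, put
$$
\Lambda=n\operatorname{Var}(A\widehat P)+\Omega_m+\sqrt{\kappa_m}I,\qquad
y_j=\sqrt{\kappa_m}\Lambda^{-1/2}A(M_j-P_j).
$$
Then $\max|y_j|=O(\kappa_m^{1/4})\to0$, and $\sum\operatorname{Var}(y_j)\le I$. By (A.2), (A.3) and (S1), every subsequence has a further one along which $(W,\Lambda^{-1/2}D)$ has a centered normal limit. Denote its covariance blocks by $1$, $\rho_0$ and $S_0$.

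We have $\Lambda^{-1/2}(\widehat\vartheta-\vartheta_{FP})=O_p(n^{-1/2})$ and $w^\top\widehat\Gamma w=O(n/m)$. By (S1), estimating $A$ has a negligible effect on the normalized covariance estimates. Lemma S1(a) gives
$$
\Lambda^{-1/2}\widehat\rho\overset p\to\rho_0,\quad
\Lambda^{-1/2}\widehat S\Lambda^{-1/2}\overset p\to S_0,\quad
\Lambda^{-1/2}(\widehat S+\sqrt{\kappa_m}I)\Lambda^{-1/2}\overset p\to I .
$$
Hence $\Lambda^{1/2}\widehat\theta\overset p\to\theta_0=\min\{1,(1-\epsilon)/|\rho_0|^2\}\rho_0$.

Thus $(\widetilde\beta-\beta_{FP})/s$ has a centered normal limit whose variance is the limit of $\widetilde s^2/s^2$. Its covariance with the limit of $W$ is $1-\theta_0^\top\rho_0\ge\epsilon$, so this variance is positive. Studentization proves normality. At a well-mixed sequence with $\sigma^2(\theta_*)>\epsilon$, we have $\rho^\top S^{-1}\rho<1-\epsilon$, and therefore $\widehat\theta\overset p\to\theta_*$.

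(b) The limiting power is $\Phi(\mu/\sigma_0-z_\alpha)$. For $\kappa=\infty$, apply Theorem 3.1. Otherwise, Corollary 3.2(b) gives
$$
\mu/\sigma_0\le\mu+\Phi^{-1}(\alpha e^\delta)-\Phi^{-1}(\alpha),
$$
with $\delta$ independent of $\alpha$. The difference of quantiles tends to zero as $\alpha\to0$. Hence $\sigma_0\ge1$. ∎

## S5 Proof of Theorem 5.1

Below, $C$, $C_1$ and $c_1$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$.

### S5.1 Bounds that hold on every sample

Put
$$
T=\sum_j|\widehat f_j|^2+\operatorname{tr}\widehat\Omega/K^2,\qquad
H(u)=E_*\left[\frac{e^{-T_1}}{1+(u+R_1)^2}\right].
$$
By construction, $|\widehat f_j|\le1$, $|\widehat\theta|\le1$, $0\le\widehat c\le1$ and $\sum\widehat u_j^2\le2(1+T)$. The inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $E_*e^{-T_1}\le e^{-T/6}$. Each $R_i$ is a sum of conditionally independent centered terms, so $E_*R_i^4\le C(1+T)^2$. Cauchy–Schwarz yields
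$$
E_*[(1+R_1^2+R_2^2)e^{-T_1}]\le Ce^{-T/24}.
$$
Write $u+R_2=(u+R_1)+(R_2-R_1)$ and use Cauchy–Schwarz again. For all $u$ and $t\ge0$,
$$
F(u)^2\le CH(u)e^{-T/24},\qquad |F'(u)|\le C,\qquad t|F(u-t)|\le C(1+|u|).
\tag{S4}
$$
The last bound follows from the first and from
$$
1+(x+y)^2\le2(1+x^2)(1+y^2).
\tag{S5}
$$

For small $\epsilon$, the right side of (3) stays in $[\alpha/2,3\alpha/2]$. Where the left side lies in this range, the left side minus the right side is strictly decreasing. The solution is therefore unique. In particular, with $x_0=(\widehat\beta-\beta_0)/\widehat s$,
$$
L_{\rm hs}>\beta_0\iff1-\Phi(x_0)<\alpha-\epsilon\widehat c\,F(\widehat\theta^\top D/K-\widehat c\,x_0).
\tag{S6}
$$

### S5.2 Removing estimated quantities

Fix a regular sequence and $\mu\ge0$. It suffices to establish the claims along a further subsequence of any given subsequence. Put
$$
f_j=\sqrt{\kappa_m}AM_j/K,\qquad
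\tau_m=\sum E|f_j|^2+\operatorname{tr}\Omega_m/K^2 .
$$
Then $|f_j|\le1$ and $\sum Ef_j=0$. Equation (S1) gives $|\widehat\vartheta-\vartheta_{FP}|^2=O_p(\tau_m/n)$, and hence $\sum|\widehat f_j-f_j|^2=o_p(\tau_m)$.

Suppose first that $\tau_m\to\infty$. The variance of $\sum|f_j|^2$ is at most its mean, so $T\overset p\to\infty$. By (S4), $F$ vanishes uniformly in probability. The limit is then asymptotically the internal limit, and (a) and (b) hold.

Suppose from now on that $\tau_m$ is bounded. Pass to a subsequence on which $K\sum E\xi_jf_j\to\rho$ and $\Omega_m/K^2\to\Omega_0$. Lemma S1(a) and (A.2) give $\widehat\rho\overset p\to\rho$. Thus $\widehat\theta$ and $\widehat c$ have constant limits $\theta$ and $c=\theta^\top\rho/K$.

Replace $\xi_j$ by the centered version of $\xi_j1\{|\xi_j|\le1\}$. The total variance of the changes tends to zero. By a coupling, we may write $\sqrt n(\widehat\vartheta'-\vartheta_{FP})/K=G+o_p(1)$ and $G^*=G_0+o_p(1)$. Here $G$ and $G_0$ are independent $N(0,\Omega_0)$ vectors, independent of $s_1$. With $u_j=\theta^\top f_j-c\xi_j$, define
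$$
U=\sum_ju_j-\theta^\top G,\qquad
U_i=\sum_I|I|u_{J_i}-\theta^\top G+(-1)^i\theta^\top G_0,
$$
$$
T^\circ=\sum_j|f_j|^2+\operatorname{tr}\Omega_0,\qquad
T_1^\circ=\sum_I|f_{J_1}|^2+\operatorname{tr}\Omega_0 .
$$
For $t=c\mu$, put
$$
F^\circ=E_*\left[\frac{(U_2-t)e^{-T_1^\circ}}{1+(U_1-t)^2}\right],\qquad
H^\circ=E_*\left[\frac{e^{-T_1^\circ}}{1+(U_1-t)^2}\right].
$$

At $\beta_0=\beta_{FP}-\mu s$, the argument of $F$ in (S6) is $U-t+o_p(1)$. Since $F$ is Lipschitz, we may replace its value by $F_m=F(U-t)$.

The non-Gaussian parts of the $R_i$ depend only on within-block differences. Thus (A.2) and the preceding bounds give $E_*|R_i-(U_i-U)|^2=o_p(1)$. Likewise, $E_*|T_1-T_1^\circ|$ and $T-T^\circ$ are $o_p(1)$. Hence $F_m-F^\circ$ and $H(U-t)-H^\circ$ tend to zero in probability. They also tend to zero in $L^1$, since all four variables are bounded in $L^2$.

### S5.3 Exact coverage

Given the selected pairs, $U_2$ is independent of $(U_1,T_1^\circ)$. They use disjoint draws, and $G+G_0$ is independent of $G-G_0$. Draws in a block are identically distributed, so the conditional mean of $U_2$ is $\sum Eu_j=0$. Therefore
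$$
EF^\circ=-t\,EH^\circ .
\tag{S7}
$$

Next take $N$ independent repetitions of the random split. The vector consisting of $U$ and the $N$ copies of $(U_1,U_2,T_1^\circ)$ is a sum of independent block terms with bounded total variance, plus independent Gaussian terms. Its covariance with $\sum\xi_j$ tends to zero. For $U$ and $U_i$ this follows from $c=\theta^\top\rho/K$. For $T_1^\circ$ it follows from $\sum E|\xi_j||f_j|^2\to0$, a consequence of the Lindeberg condition.

The block sums of $\xi_j$ satisfy the Lindeberg condition, so Lemma S1(b) applies. The average over the $N$ splits approximates $F^\circ$ within $O(N^{-1/2})$ in $L^2$, uniformly along the subsequence. Thus $W$ and $F_m$ are asymptotically independent.

Write $\pi_\mu(x)=\Phi\{\mu+\Phi^{-1}(x)\}$. Equation (S6) now gives
$$
\Pr(L_{\rm hs}>\beta_{FP}-\mu s)=E\,\pi_\mu(\alpha-\epsilon cF_m)+o(1).
\tag{S8}
$$
For $\mu=0$, the function $\pi_0$ is the identity and $EF_m\to0$ by (S7). This proves (a).

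### S5.4 No loss of power

We first show that, for small $\epsilon$ and every fixed $t\ge0$,
$$
E[F_m^2e^{C_\alpha\epsilon t|F_m|}]\le C\,EH^\circ+o(1).
\tag{S9}
$$
Let $\tau=ET^\circ$. For $|\lambda_1|,|\lambda_2|\le\lambda\le1$ and $0\le\nu\le1$, we claim that
$$
\log\frac{E\exp(\lambda_1U_1+\lambda_2U-T_1^\circ-\nu T^\circ)}{Ee^{-T_1^\circ}}
\le C_1\lambda(1+\tau)-c_1\nu\tau .
\tag{S10}
$$
The ratio factors over blocks and the Gaussian part. For one block, put
$$
y=\lambda_1|I|u_{J_1}+\lambda_2\sum_{j\in I}u_j,\quad
\omega=|f_{J_1}|^2,\quad
\omega'=\sum_{j\in I}|f_j|^2,\quad
q=\sum_{j\in I}E(|f_j|^2+\xi_j^2).
$$
All these quantities are bounded by absolute constants, and $|y|\le C\lambda$. Taylor's theorem gives
$$
e^{y-\omega-\nu\omega'}\le e^{-\omega}+y+C(y^2+|y|\omega)-c_1\nu\omega'.
$$
Also, $e^{-1}\le Ee^{-\omega}\le1$ and $1-Ee^{-\omega}\le q$. The logarithm of the block factor is therefore at most $Ey+C\lambda q-c_1\nu E\omega'$. The terms $Ey$ sum to zero. The Gaussian part contributes at most $(C\lambda^2-\nu)\operatorname{tr}\Omega_0$. Summing proves (S10).

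Fix $\lambda=\min\{1,c_1/(48C_1)\}$. For small $\epsilon$, (S4) bounds the integrand in (S9) by $CH(U-t)e^{\lambda|U|-T/24}$. That integrand is also bounded for fixed $t$, so we may replace $H(U-t)$ and $T$ by $H^\circ$ and $T^\circ$ at a cost of $o(1)$. By (S5), the left side of (S9) is then at most
$$
\frac C{1+t^2}\,Ee^{\lambda|U_1|+\lambda|U|-T_1^\circ-T^\circ/24}+o(1).
$$
In the other direction, (S5) and Cauchy–Schwarz give
$$
EH^\circ\ge\frac{Ee^{-\lambda|U_1|-T_1^\circ}}{C(1+t^2)}
\ge\frac{(Ee^{-T_1^\circ})^2}{C(1+t^2)\,Ee^{\lambda|U_1|-T_1^\circ}} .
$$
Apply (S10) to each choice of signs, with $\nu=1/24$ in the first expression and $\nu=0$ in the second. Apart from the $o(1)$ term, the ratio of the upper to the lower bound is at most
$$
C\exp\{2C_1\lambda(1+\tau)-c_1\tau/24\}.
$$
Our choice of $\lambda$ bounds this by an absolute constant, proving (S9).

Finally, $\pi_\mu'(x)=\exp\{-\mu\Phi^{-1}(x)-\mu^2/2\}$. Hence, for $|y|\le\alpha/2$,
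$$
\pi_\mu(\alpha+y)\ge\pi_\mu(\alpha)+\pi_\mu'(\alpha)\{y-C_\alpha\mu y^2e^{C_\alpha\mu|y|}\}.
$$
Insert $y=-\epsilon cF_m$ and use (S7)–(S9). For $\epsilon$ below a constant depending only on $\alpha$,
$$
\Pr(L_{\rm hs}>\beta_{FP}-\mu s)\ge
\Phi(\mu-z_\alpha)+\tfrac12\epsilon c^2\mu\,\pi_\mu'(\alpha)\,EH^\circ+o(1).
$$
This proves (b).

At a well-mixed sequence, $\tau_m$ is bounded, and $c>0$ when $\rho\ne0$. Since $U_1$ and $T_1^\circ$ are tight, $EH^\circ$ is bounded away from zero. This proves (c). The assertion for $\kappa=\infty$ follows from Theorem 3.1. ∎
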